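# A Short Proof of the Cascade Decomposition for Weakly Invariant Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control system is weakly invariant under a Lie group action when pulling back its dynamics by any group element changes them only by an infinitesimal generator. For a free and proper action with a global section, Welde, Link, and van Goor proved that this property is equivalent to a cascade structure. The dynamics on the quotient do not involve the group variable, and the dynamics on the group are group affine, with a group linear term that does not involve the quotient variable. We give a short, self-contained proof of this theorem under the same hypotheses. In the product coordinates defined by the section, weak invariance is a pair of equations. The first is the cascade condition. The second has one unknown, and eliminating it by evaluation at the identity leaves the definition of a group affine vector field. Both implications thus come from one substitution. The same calculation yields the decompositions for partial and strong symmetry.

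## I. Introduction

Symmetry allows a control system to be split into smaller parts. Grizzle and Marcus [1] showed that an invariant system decomposes, in a trivialization, into a subsystem on the orbit space that drives a left-invariant subsystem on the group. Nijmeijer and van der Schaft [2] obtained a cascade from the much milder hypothesis of partial symmetry, which places no restriction on the driven subsystem.

A separate line of work concerns systems whose state space is itself a Lie group. Barrau and Bonnabel [3] singled out the group affine systems through their state-independent error dynamics. These are the sums of a group linear term and an invariant term [4]. On a connected group, the same vector fields arise as the normalizer of the right-invariant ones [5], [6].

Weak invariance connects these two subjects. Welde and van Goor [7] introduced it for systems without inputs and proved that, for a free and proper action with a global section, it implies a cascade whose driven subsystem is group affine. Welde, Link, and van Goor [8] extended the notion to control systems and proved an exact converse. The resulting equivalence [8, Thm. 2] is the main theorem of that paper, and we know of no other proof of it. Their argument first analyzes the system along the section. It then transports the conclusion to the rest of the state space using two cocycle identities and the equivariance of a principal connection.

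In this work, we prove the whole of [8, Thm. 2], including its formulas for the subsystems, without any transport step. We write the definition of weak invariance at an arbitrary point $(y,h)$ of the trivialized state space. Setting $h=e$ identifies the generator that appears in the definition, and the equation for general $h$ is then the group affine identity itself. The theorems below are those of [8], and product coordinates on a principal bundle are standard. Our contribution is the shorter argument, which assumes no result from [1]–[8].

Sec. II fixes notation, and Sec. III recalls the three notions of symmetry. Sec. IV proves the decomposition theorems and compares the argument with the earlier ones. Sec. V illustrates the calculation on the aerial vehicle of [8], and Sec. VI concludes.

## II. Mathematical Preliminaries

Manifolds are smooth and nonempty, $\mathfrak X(M)$ is the set of smooth vector fields on $M$, and $\mathrm d$ denotes the differential of a map. We refer to [9] for background.

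### A. Vector Fields on Lie Groups

Let $G$ be a Lie group, not necessarily connected, with identity $e$ and Lie algebra $\mathfrak g=\mathrm T_eG$. For $\zeta\in \mathrm TG$, we abbreviate the differentials of left and right translation by
$$
g\zeta:=\mathrm{dL}_g(\zeta),\qquad \zeta h:=\mathrm{dR}_h(\zeta).
$$
These operations are linear isomorphisms between tangent spaces. By associativity in $G$, expressions such as $g\zeta h$ and $gh\zeta$ are unambiguous.

A vector field $v\in\mathfrak X(G)$ is *left-invariant*, written $v\in\mathfrak{left}(G)$, if $v(gh)=g\,v(h)$ for all $g,h\in G$. A vector field $w$ is *group linear*, written $w\in\mathfrak{aut}(G)$, if for all $g,h\in G$,
$$
w(gh)=g\,w(h)+w(g)\,h. \tag{1}
$$
A vector field $b$ is *group affine* [3] if for all $g,h\in G$,
$$
b(gh)=g\,b(h)+b(g)\,h-g\,b(e)\,h. \tag{2}
$$
For any $b\in\mathfrak X(G)$, put
$$
b^{\mathrm{lin}}(g):=b(g)-g\,b(e). \tag{3}
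$$
With this notation, the definition (2) reads
$$
b(gh)=g\,b(h)+b^{\mathrm{lin}}(g)\,h. \tag{4}
$$

**Fact 1** (*cf.* [4, Thm. 4.3])**.** *A vector field $b\in\mathfrak X(G)$ is group affine if and only if it is the sum of a group linear and a left-invariant vector field. The first summand, called the group linear term of $b$, is then $b^{\mathrm{lin}}$.*

*Proof.* Subtracting $gh\,b(e)$ from both sides turns (4) into (1) for $b^{\mathrm{lin}}$. Thus $b$ is group affine exactly when $b^{\mathrm{lin}}$ is group linear, and $b-b^{\mathrm{lin}}$ is always left-invariant. In any decomposition $b=w+v$ of the stated kind, (1) gives $w(e)=0$, so $v(g)=g\,b(e)$ and $w=b^{\mathrm{lin}}$. ∎

### B. Group Actions and Trivializations

Let $\Phi:G\times M\to M$ be a smooth left action, and write $\Phi_g(x)=\Phi^x(g)=\Phi(g,x)$. The *infinitesimal generator* of $\xi\in\mathfrak g$ is the vector field $\xi_M(x)=\mathrm d\Phi^x(\xi)$, and $\mathfrak g(M):=\{\xi_M:\xi\in\mathfrak g\}$.

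Suppose that $\Phi$ is free and proper. Then $M/G$ is a manifold of dimension $\dim M-\dim G$, and the projection $\pi:M\to M/G$ is a surjective submersion [9, Thm. 21.10]. A smooth global section $s$ of $\pi$ gives the usual *trivialization*
$$
M/G\times G\to M,\qquad (y,h)\mapsto\Phi_h\circ s(y). \tag{5}
$$
This smooth bijection is a diffeomorphism. Indeed, the dimensions agree, and its differential is injective because $\mathrm d\pi$ recovers the first component and the orbit maps of a free action are immersions. The *canonical flat connection* of $s$ is the one-form given at $x=\Phi_h\circ s(y)$ by
$$
\mathcal A(X)=(\mathrm d\Phi^x)^{-1}\big(X-\mathrm d\Phi_h\circ\mathrm ds\circ\mathrm d\pi(X)\big),\qquad X\in\mathrm T_xM. \tag{6}
$$
We need $\mathcal A$ only because it occurs in the statement of [8, Thm. 2].

From now on we identify $M$ with $M/G\times G$ through (5), so that
$$
\Phi_g(y,h)=(y,gh),\qquad \pi(y,h)=y,\qquad s(y)=(y,e). \tag{7}
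$$
For $\zeta\in\mathrm T_gG$ and a tangent vector $(\eta,\chi)$ at $(y,h)$, the product rule gives
$$
\mathrm d\Phi\big(\zeta,(\eta,\chi)\big)=(\eta,\;g\chi+\zeta h). \tag{8}
$$
Consequently,
$$
\mathrm d\Phi_g(\eta,\chi)=(\eta,g\chi),\qquad \xi_M(y,h)=(0,\xi h),\qquad \mathcal A(\eta,\chi)=\chi h^{-1}. \tag{9}
$$

### C. Control Systems

A *control system* $f:\mathbb U\to\mathfrak X(M)$ is a family of vector fields $f_u$ such that $f_u(x)$ is jointly smooth in $(x,u)$. Its solutions satisfy $\dot x(t)=f_{u(t)}(x(t))$. A control system on $G$ is called left-invariant or group affine when each of its vector fields is. The group linear term of a group affine system is taken separately for each input value.

## III. Notions of Symmetry

We fix a control system $f:\mathbb U\to\mathfrak X(M)$ and work under the hypotheses of [8, Thm. 2].

**Assumption 1.** *The action $\Phi$ is free and proper, and $s:M/G\to M$ is a smooth global section of $\pi$.*

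**Definition 1** ([8]; *cf.* [1], [2], [7])**.** The *residual* of $f$ is the family of vector fields
$$
\Delta_{(g,u)}=\mathrm d\Phi_{g^{-1}}\circ f_u\circ\Phi_g-f_u. \tag{10}
$$
The action $\Phi$ is

- a *partial symmetry* of $f$ if $\mathrm d\pi\circ\Delta_{(g,u)}=0$ for all $g$ and $u$;
- a *weak symmetry* of $f$ if $\Delta_{(g,u)}\in\mathfrak g(M)$ for all $g$ and $u$;
- a *strong symmetry* of $f$ if $\Delta_{(g,u)}=0$ for all $g$ and $u$.

The conclusion of the main theorem also uses the following terminology.

**Definition 2** ([7], [8])**.** The system $f$ is *weakly $\Phi$-invariant with respect to* a control system $w:\mathbb U\to\mathfrak X(G)$ if for all $g$, $x$, and $u$,
$$
f_u\circ\Phi_g(x)=\mathrm d\Phi\big(w_u(g),f_u(x)\big). \tag{11}
$$

The existence of such a $w$ for a weak symmetry will be part of what we prove.

## IV. Symmetry and Cascade Structure

### A. Dynamics in Product Coordinates

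The results of [8] are stated in terms of the two subsystems
$$
f^{M/G}_{(g,u)}(y):=\mathrm d\pi\circ(f_u+\Delta_{(g,u)})\circ s(y), \tag{12a}
$$
$$
f^{G}_{(y,u)}(g):=\mathrm{dL}_g\circ\mathcal A\circ(f_u+\Delta_{(g,u)})\circ s(y). \tag{12b}
$$
We first check that these are the two components of $f$.

**Lemma 1** (*cf.* [8, Lem. 2])**.** *Under Assumption 1,*
$$
f_u(y,g)=\big(f^{M/G}_{(g,u)}(y),\;f^G_{(y,u)}(g)\big).
$$
*Hence every solution $x=\Phi_g\circ s(y)$ obeys $\dot y=f^{M/G}_{(g,u)}(y)$ and $\dot g=f^G_{(y,u)}(g)$. If $f^{M/G}$ is independent of $g$, then $\tilde f_u:=f^{M/G}_{(e,u)}$ defines the unique control system on $M/G$ satisfying*
$$
\tilde f_u\circ\pi=\mathrm d\pi\circ f_u. \tag{13}
$$

*Proof.* Write $f_u(y,g)=(\eta,\chi)$. By (9) and (10), we have $(f_u+\Delta_{(g,u)})\circ s(y)=(\eta,g^{-1}\chi)$. This vector is based at $(y,e)$, so $\mathrm d\pi$ sends it to $\eta$ and $\mathrm{dL}_g\circ\mathcal A$ sends it to $\chi$. The last claim holds because $\mathrm d\pi\circ f_u$ is the first component of $f_u$ and $\pi$ is surjective. ∎

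Suppressing the input, we denote these components by
$$
f_u(y,h)=\big(a_y(h),\,b_y(h)\big),
$$
where $a_y:G\to\mathrm T_y(M/G)$ and $b_y\in\mathfrak X(G)$. Since $\mathrm d\Phi_g\circ\Delta_{(g,u)}=f_u\circ\Phi_g-\mathrm d\Phi_g\circ f_u$, (9) gives
$$
\mathrm d\Phi_g\circ\Delta_{(g,u)}(y,h)=\big(a_y(gh)-a_y(h),\;\;b_y(gh)-g\,b_y(h)\big). \tag{14}
$$

### B. Cascade Decompositions

Each of the next three theorems is read from (14), independently of the other two. They are numbered as in [8].

**Theorem 1** (Partial Symmetry [8]; *cf.* [2])**.** *Under Assumption 1, $\Phi$ is a partial symmetry of $f$ if and only if $f^{M/G}$ is independent of $g$.*

*Proof.* Since $\mathrm d\pi\circ\mathrm d\Phi_g=\mathrm d\pi$, partial symmetry means that the first entry of (14) always vanishes, that is, that every $a_y$ is constant. ∎

Weak symmetry constrains the second entry as well, which leads to the main theorem.

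**Theorem 2** (Weak Symmetry [8])**.** *Under Assumption 1, $\Phi$ is a weak symmetry of $f$ if and only if both of the following hold:*

*(i) $f^{M/G}$ is independent of $g$;*

*(ii) $f^G$ is a group affine control system whose group linear term is independent of $y$.*

*In that case, every solution $x=\Phi_g\circ s(y)$ obeys*
$$
\dot y=\tilde f_u(y),\qquad \dot g=w_u(g)+v_{(y,u)}(g). \tag{15}
$$
*Here $\tilde f$ is defined by (13), $w:\mathbb U\to\mathfrak{aut}(G)$ is the unique control system with respect to which $f$ is weakly $\Phi$-invariant, and $v:M/G\times\mathbb U\to\mathfrak{left}(G)$ is given by*
$$
v_{(y,u)}(g)=\mathrm{dL}_g\circ\mathcal A\circ f_u\circ s(y).
$$

*Proof.* Both sides of the equivalence are conditions on each input separately, so fix $u$. By (9), we have $\mathrm d\Phi_g\circ\xi_M(y,h)=(0,(g\xi)h)$, and $g\xi$ runs through $\mathrm T_gG$ as $\xi$ runs through $\mathfrak g$. Since $\mathrm d\Phi_g$ is invertible, (14) shows that $\Delta_{(g,u)}\in\mathfrak g(M)$ for all $g$ if and only if there are vectors $w_u(g)\in\mathrm T_gG$ such that, for all $y$, $g$, and $h$,
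$$
a_y(gh)=a_y(h), \tag{16a}
$$
$$
b_y(gh)=g\,b_y(h)+w_u(g)\,h. \tag{16b}
$$
Equation (16a) is condition (i). At $h=e$, equation (16b) reads
$$
w_u(g)=b_y(g)-g\,b_y(e)=b_y^{\mathrm{lin}}(g). \tag{17}
$$
So (16b) can hold only if $b_y^{\mathrm{lin}}$ is the same for all $y$, and this common value is the only candidate for $w_u$. With that candidate substituted, (16b) is the group affine identity (4) for each $b_y$. Hence (16b) has a solution $w_u$ exactly when (ii) holds, which proves the equivalence.

Now suppose these conditions hold. By (17), $w_u(g)$ is smooth in $(g,u)$, and $w_u\in\mathfrak{aut}(G)$ by Fact 1. By (8), equations (16a) and (16b) are the two components of (11), so $f$ is weakly $\Phi$-invariant with respect to this $w$ and no other. Finally, (9) gives $v_{(y,u)}(g)=g\,b_y(e)$, which is smooth and left-invariant. Thus (17) says that $b_y=w_u+v_{(y,u)}$, and (15) follows from Lemma 1. ∎

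Neither (11) nor (13) involves the section, so $w$ and $\tilde f$ do not depend on it. For a strong symmetry, the group linear term disappears.

**Theorem 3** (Strong Symmetry [8]; *cf.* [1])**.** *Under Assumption 1, $\Phi$ is a strong symmetry of $f$ if and only if $f^{M/G}$ is independent of $g$ and $f^G$ is left-invariant.*

*Proof.* Both entries of (14) vanish identically exactly when every $a_y$ is constant and every $b_y$ satisfies $b_y(gh)=g\,b_y(h)$. ∎

### C. Systems on a Lie Group

When $G$ acts on itself by left translation, the action is free and proper and the quotient is a point.

**Corollary 1** ([7, Cor. 1], [8, Cor. 1])**.** *Left translation is a weak symmetry of $f:\mathbb U\to\mathfrak X(G)$ if and only if $f$ is group affine.*

*Proof.* Apply Theorem 2 with $s\equiv e$. Then $f^G=f$, and both independence requirements are vacuous. ∎

### D. Connections to the Earlier Proofs

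Several ingredients above have precedents. Equations (16) are the coordinate form of (11), which is the definition of weak invariance in [7] and is shown to be equivalent to the residual definition in [8, Prop. 1]. Evaluating (11) along the section is how [7, Thm. 2] obtains the forward implication for systems without inputs. For $M=G$, [7, Cor. 1] obtains the converse by checking (11) from the decomposition in Fact 1.

The simplification comes from keeping $h$ arbitrary and recognizing (16b) as (4). This shortens each direction of the proof in [8].

*Forward implication.* In [8], the system $w$ is constructed first (Prop. 1), and a separate computation on $M$ shows that it is group linear (Prop. 2). These results are combined with the partial symmetry theorem and substituted into (12). Here $w$ is the explicit expression (17), and the group affine identity is already present in (16b).

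*Converse implication.* In [8], the formulas (12) give information about the residual only on the image of $s$. A cocycle identity for $\Delta$ (Lem. 1) is used once to show that the residual is vertical everywhere (Thm. 1). It is then used again, together with the $\operatorname{Ad}$-equivariance of $\mathcal A$ and a second cocycle identity in $\mathfrak g$, to show that one generator works at every point. Here the points off the section are the cases $h\neq e$ of (16), where the required equations are the hypotheses (i) and (ii) themselves. The converse therefore needs no separate argument.

## V. The Aerial Vehicle Revisited

Equations (16) also give a quick test for weak symmetry. Consider the rigid body of [8, Sec. VII], with attitude $R$, position $p$, world-frame velocity $V$, and body-frame angular velocity $\omega$. Take $y=\omega$ and $h=(R,p,V)\in\mathrm{SE}_2(3)$. The action considered there then has the form (7), with
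$$
gh=(R_gR,\;p_g+R_gp,\;V_g+R_gV).
$$
Let $m$ be the mass, $\mathbb J$ the inertia tensor, and $-\gamma\mathrm e_3$ the gravitational acceleration, and let $\omega_\times$ be the matrix of the cross product with $\omega$. For body-frame moment and force $u=(\mu,F)$, the dynamics have components
$$
a_\omega(h)=\mathbb J^{-1}(\mu-\omega\times\mathbb J\omega),\qquad
b_\omega(h)=\big(R\omega_\times,\;V,\;\tfrac1mRF-\gamma\mathrm e_3\big).
$$
The first is independent of $h$, so (16a) holds. Left translation by $g$ multiplies each entry of a tangent vector by $R_g$, so
$$
b_\omega(gh)-g\,b_\omega(h)=\big(0,\;V_g,\;\gamma(R_g\mathrm e_3-\mathrm e_3)\big).
$$
Right translation does not change the entries of a tangent vector whose first entry is zero. Thus (16b) holds with $w(g)=\big(0,V_g,\gamma(R_g\mathrm e_3-\mathrm e_3)\big)$. This recovers the nine-dimensional weak symmetry of [8] together with its group linear term.

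## VI. Conclusion

For a free and proper action with a global section, we proved the cascade characterization of weak symmetry by writing the residual in product coordinates. The quotient component of the weak invariance condition is the cascade condition. Its group component, once the generator is eliminated at the identity, is the group affine identity with a group linear term common to all orbits. The characterizations of partial and strong symmetry follow from the same formula.

## References

[1] J. W. Grizzle and S. I. Marcus, "The structure of nonlinear control systems possessing symmetries," *IEEE Transactions on Automatic Control*, vol. 30, no. 3, pp. 248–258, 1985.

[2] H. Nijmeijer and A. J. van der Schaft, "Partial symmetries for nonlinear systems," *Mathematical Systems Theory*, vol. 18, no. 1, pp. 79–96, 1985.

[3] A. Barrau and S. Bonnabel, "The invariant extended Kalman filter as a stable observer," *IEEE Transactions on Automatic Control*, vol. 62, no. 4, pp. 1797–1812, 2017.

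[4] P. van Goor and R. Mahony, "Autonomous error and constructive observer design for group affine systems," in *IEEE Conference on Decision and Control*, 2021, pp. 4730–4737.

[5] V. Ayala and J. Tirao, "Linear control systems on Lie groups and controllability," in *Proceedings of Symposia in Pure Mathematics*, vol. 64, 1999, pp. 47–64.

[6] P. Jouan, "Equivalence of control systems with linear systems on Lie groups and homogeneous spaces," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 16, no. 4, pp. 956–973, 2010.

[7] J. Welde and P. van Goor, "A weak notion of symmetry for dynamical systems," arXiv:2604.01914, 2026.

[8] J. Welde, R. Link, and P. van Goor, "A weak notion of symmetry for control systems," arXiv:2609.34173, 2026.

[9] J. M. Lee, *Introduction to Smooth Manifolds*, 2nd ed. Springer, 2013.
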